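# Significance Tests with Bounded-Weight Networks: A Sharp Bernstein Inequality and the Role of Depth

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gradient significance tests differentiate a fitted network, whereas estimation theory usually controls only its $L^2$ error. We determine what is lost in between for tanh multi-layer perceptrons with a fixed number $L\ge2$ of hidden layers, width $H$, fixed input dimension $d$, and every weight bounded by a constant. For $p\le q$ and $q\ge1$, the $L^p$ norm of a partial derivative is at most $H^{\beta+o(1)}$ times the $L^q$ norm of the network, plus a negligible term. We compute $\beta$ and construct networks that attain it. It equals $L-1$ when $p=q$, but only $\lfloor L/2\rfloor$ for total variation.

For i.i.d. data with bounded noise and a design density bounded above and below, this gives sharp bounds on the worst derivative error among approximate least squares fits, when the optimization tolerance exceeds the estimation error bound. Suppose that $d\ge4$ and the target is only known to have $\lfloor d/2\rfloor+2$ bounded derivatives. Then the mean squared derivative fails, at every $L\ge2$, to separate null from alternative uniformly over such fits. The mean $p$th power, $p\le2$, can succeed exactly when $L=3$ and $p$ is below an explicit threshold that tends to $2/3$ as $d$ grows. The upper bounds cover exact minimizers; the lower bounds do not.

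**Keywords:** Neural Networks; Variable Significance Test; Bernstein Inequality; Lower Bound

**JEL classification:** C12; C14; C45.

## 1 Introduction

When does an accurate neural network have accurate derivatives? The question underlies the significance test of Horel and Giesecke (2020) (HG) and its extension to deep networks by Fallahgoul, Franstianto and Lin (2023) (FFL). Both declare a covariate significant when the fitted network has a large mean squared partial derivative. FFL use smooth multi-layer perceptrons (MLPs) of fixed depth, growing width and bounded weights. They bound the $L^2$ estimation error and use that bound to normalize the derivative statistic.

The step from a function to its derivative needs further information. HG obtain it by confining the network to a Sobolev ball. The estimator of FFL has no such constraint, although their Remark 3.2.2 treats it as lying in a fixed ball. Its regularity has to come from the architecture. This paper determines how much regularity the architecture supplies.

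Our first result is a sharp Bernstein inequality. For a tanh network $g$ with $L\ge2$ hidden layers, width $H$ and weights bounded by a constant,

$$\|\partial_j g\|_p\le H^{\beta_L(\theta)+o(1)}\|g\|_q+\text{a negligible term},\qquad \theta=\frac1p-\frac1q\ge0,\quad q\ge1,$$

where

$$\beta_L(\theta)=\begin{cases}L-1-(L-2)\theta,&0\le\theta\le\frac12,\\[2pt] \lfloor L/2\rfloor+(L\bmod 2)(1-\theta),&\frac12\le\theta\le1,\\[2pt] \lfloor L/2\rfloor,&\theta\ge1.\end{cases}\tag{1}$$

The exponent cannot be lowered for any $L$, $p$ or $q$ in this range.

Two operations explain the formula. A network can *stretch* its input: one layer multiplies the slope by $H$ and shrinks the region where the slope is large by the same factor. It can also *fold* its input, which multiplies the slope by $H$ without shrinking that region. With unrestricted weights a fold takes one layer. With bounded weights it takes two, so the depth available for oscillation is halved. We prove that no network does better than the best mixture of these operations.

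Our second result applies the inequality to the in-sample statistic, for i.i.d. data satisfying Assumption 2.1 below. Consider all networks whose training loss is within $\delta_n^2$ of the minimum, where $\delta_n$ is polynomially larger than the estimation error bound. Their worst derivative error is $H^{\beta+o(1)}\delta_n$ when this quantity decays polynomially. It diverges when this quantity grows polynomially.

Our third result concerns the smoothness $s=\lfloor d/2\rfloor+2$ used by HG and FFL, with $d\ge4$ and no compositional assumption. Two hidden layers approximate too slowly to offset their roughness. Four or more oscillate too much. Three hidden layers work, but only if the square in the statistic is replaced by a power $p<2d/(5d-4s)$. Every $p\le2/3$ qualifies.

### 1.1 Literature review

#### 1.1.1 Contribution to the theory of neural networks

Folding constructions and oscillation counts go back to Montúfar et al. (2014) and Telgarsky (2016). The closest inverse estimates that we know are those of Gribonval et al. (2022). They count the pieces of networks with piecewise polynomial activations and use Bernstein inequalities for free-knot splines, as developed by Petrushev (1988). The power $2/3$ comes from that theory. A halved depth also appears in their count in terms of nonzero weights, where the cause is sparse connectivity.

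Our networks are fully connected and analytic, and the halving comes from the size of the weights. Moreover, counting pieces does not suffice when $\theta<1$. We control the whole distribution of their lengths, and this produces the three regimes in (1).

Several recent papers study related constraints. Grohs and Trödler (2026) use repeated amplification by identical tanh nodes to construct localized functions, and our stretches use the same device. Nakhleh and Nowak (2026) show that depth brings little benefit for univariate oscillation when complexity is measured by a variation norm. Dick et al. (2026) bound derivatives of tanh networks with random weights. We know of no earlier determination of the exponent (1).

We also need an approximation bound. Langer (2021), De Ryck et al. (2021) and Liu et al. (2026) give fixed-depth bounds with growing weights. Since our weights stay bounded, we prove the version we use as an auxiliary proposition. Its ingredients are familiar: ridge decompositions (Petrushev, 1998), polynomials formed from a smooth activation (Mhaskar, 1996), and a coarse and fine factorization (Langer, 2021).

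#### 1.1.2 Contribution to significance testing

Farrell et al. (2021) and FFL bound the $L^2$ error of deep least squares estimators. Wu and Li (2024) observe that convergence of a network need not imply convergence of its derivatives, and give sufficient conditions based on bounded derivatives of first and second order. We allow these derivatives to grow and obtain matching upper and lower exponents.

Our lower bounds concern approximate minimizers, which are the standard objects of sieve theory (Chen and Shen, 1998; HG). They limit what an $L^2$ rate and the architecture can imply. They do not say that a particular training algorithm selects the worst fit.

Section 2 describes the setting, and Section 3 states the results. Section 4 evaluates them for depths used in asset pricing, and Section 5 concludes. The proofs are in the appendices.

## 2 The setting

### 2.1 Regression framework

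Let $\mathbb X=[-1,1]^d$, with $d\ge2$ fixed. We observe $n$ independent copies of $(\boldsymbol X,Y)$, where

$$Y=f_\star(\boldsymbol X)+\varepsilon.$$

**Assumption 2.1.** *The density of $\boldsymbol X$ on $\mathbb X$ is bounded above and away from zero. The noise satisfies $\mathbb E[\varepsilon\mid\boldsymbol X]=0$ and $|\varepsilon|\le1$.*

For an integer $s\ge2$ and $B>0$, let $\mathcal C^s_B$ be the set of functions in $C^s(\mathbb X)$ whose derivatives of orders $0,\dots,s$ are bounded by $B$. We write $\|\cdot\|_p$ for the Lebesgue norm on $\mathbb X$, which is a quasi-norm when $p<1$. The law of $\boldsymbol X$ is $P$, and

$$\|u\|_{p,n}=\Big(\frac1n\sum_{i=1}^n|u(\boldsymbol X_i)|^p\Big)^{1/p}.$$

### 2.2 Hypotheses and statistics

Fix a coordinate $j$. The hypotheses are

$$\mathcal H_0:\partial_jf_\star\equiv0,\qquad\mathcal H_1:\partial_jf_\star\not\equiv0.$$

For a fitted network $g$ and $0<p\le2$, put $S_p(g)=\|\partial_jg\|_{p,n}$. The empirical statistic of HG and FFL is $S_2(g)^2$.

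### 2.3 Deep neural networks

Fix $L\ge2$ and $M\ge1$. The class $\mathcal F_{L,H}$ consists of the functions

$$g=\gamma_{L+1,0}+\sum_{k=1}^H\gamma_{L+1,k}z_{L,k},\qquad z_{l,i}=\tanh\Big(\gamma_{l,i,0}+\sum_k\gamma_{l,i,k}z_{l-1,k}\Big),$$

where $z_{0,k}=x_k$, each hidden layer has $H$ nodes, and every weight and bias lies in $[-M,M]$. The bound applies to each weight separately. This matches the entropy calculation of FFL, in which the $\ell^1$ bound for a node is proportional to the width.

As in Farrell et al. (2021), we fit over uniformly bounded networks:

$$\mathcal G_H=\{g\in\mathcal F_{L,H}:\|g\|_\infty\le B+2\},\qquad R_n(g)=\frac1n\sum_{i=1}^n(Y_i-g(\boldsymbol X_i))^2.$$

A *tuning* is a pair $(b,\tau)$ of positive numbers. It sets $H=\lceil n^b\rceil$, $\delta_n=n^{-\tau}$, and the set of approximate least squares fits

$$\mathcal A_n=\Big\{g\in\mathcal G_H:R_n(g)\le\min_{\mathcal G_H}R_n+\delta_n^2\Big\}.$$

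This set contains every exact minimizer.

We say that $S_p$ *separates* on a class of targets if there are critical values $c_n$ such that

$$\Pr\Big(\sup_{\mathcal A_n}S_p\le c_n\Big)\to1\ \text{ for each null target},\qquad \Pr\Big(\inf_{\mathcal A_n}S_p>c_n\Big)\to1\ \text{ for each alternative target}.$$

The critical values may depend on the covariates and on independent simulation, but not on the responses. The simulated quantiles in Section 3.3 of FFL have this form.

## 3 Limits of gradient inference for smooth MLPs

### 3.1 A sharp Bernstein inequality

In this subsection, $0<p\le q\le\infty$, $q\ge1$, and $\theta=1/p-1/q$.

**Theorem 3.1.1. (Upper bound).** *There is a constant $C=C(L,M,d,p,q,s,B)$ such that, for all sufficiently large $H$, all $g\in\mathcal F_{L,H}$ and all $f\in\mathcal C^s_B$,*

$$\|\partial_j(g-f)\|_p\le C(\log H)^C\Big(H^{\beta_L(\theta)}\|g-f\|_q+H^{1-s}\Big).$$

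For $f=0$, the order $s$ is arbitrary, so the additive term can be made smaller than any fixed negative power of $H$.

**Theorem 3.1.2. (Matching examples).** *For every $\eta>0$ and all sufficiently large $H$, there is $w\in\mathcal F_{L,H}$, depending only on $x_j$, such that*

$$\|\partial_jw\|_p\ge H^{\beta_L(\theta)-\eta}\big(\|w\|_q+H^{-L}\big).$$

Thus a bounded network can have slope $H^{L-1+o(1)}$, while its average total variation in a coordinate direction is at most $H^{\lfloor L/2\rfloor+o(1)}$. The latter is the case $p=1$, $q=\infty$.

### 3.2 The worst derivative error among approximate fits

From now on, $0<p\le2$ and

$$\beta=\beta_L\Big(\frac1p-\frac12\Big),\qquad\kappa=\min(L-1,2).$$

The metric entropy of the network class is at most $H^\kappa$ up to logarithms (Lemma C.1).

**Assumption 3.1.** *The target belongs to $\mathcal C^s_B$ and, for some $0<\alpha\le s$,*

$$\inf_{g\in\mathcal F_{L,H}}\|g-f_\star\|_\infty\le H^{-\alpha+o(1)}.$$

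The corresponding estimation error bound is $H^{-\alpha}+\sqrt{H^\kappa/n}$, up to a factor $n^{o(1)}$. We consider tolerances above it:

$$0<\tau<\min\Big\{\alpha b,\ \frac{1-\kappa b}{2}\Big\}.\tag{2}$$

Define the worst in-sample derivative error by

$$\Delta_n=\sup_{g\in\mathcal A_n}\|\partial_j(g-f_\star)\|_{p,n}.$$

**Theorem 3.2.1. (Exact exponent).** *Suppose that Assumptions 2.1 and 3.1 and condition (2) hold. With probability tending to one, every $g\in\mathcal A_n$ satisfies $\|g-f_\star\|_{L^2(P)}\le2\delta_n$. Moreover:*

*(i) If $b\beta<\tau$, then $\log\Delta_n/\log n\to b\beta-\tau$ in probability.*

*(ii) If $b\beta>\tau$, then $\Pr(\Delta_n\ge n^c)\to1$ for some $c>0$.*

The lower bounds hold at every target covered by the assumptions, including $f_\star=0$. Under the null, $\Delta_n$ is the largest value of the statistic over the approximate fits. In case (i), the worst null value of the squared statistic is therefore

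$$H^{2(L-1)+o(1)}\delta_n^2,$$

which is polynomially larger than the squared $L^2$ error bound.

**Remark 3.2.1.** The upper bound also has a consequence for exact minimizers. FFL calibrate their approximation term as $\epsilon_n\asymp H^{-1/2}$, so their normalization $U$ is at least of order $n^{-b/2}$. Let $f_\star=0$ and $b<1/(2L+1)$. Then $\alpha=s$ can be arbitrarily large. For every exact minimizer $\hat f_n$ over $\mathcal G_H$, part (i) gives

$$U^{-2}S_2(\hat f_n)^2\le n^{(2L+1)b-1+o_P(1)}\to0.$$

With this calibration and estimator, the statistic cannot have the nondegenerate limit used in FFL's Theorem 3.2.3.

### 3.3 Which depths support a test?

The next proposition supplies values of $\alpha$.

**Proposition 3.3.1. (Auxiliary approximation bounds).**

*(a) We have $\sup_{f\in\mathcal C^s_B}\inf_{g\in\mathcal F_{L,H}}\|g-f\|_\infty=H^{-\kappa s/d+o(1)}$.*

*(b) Suppose that $f_\star$ is computed by a binary tree with $D$ levels of bivariate functions in $C^s(\mathbb R^2)$, and $L=D+1$. Then Assumption 3.1 holds with $\alpha=s/2$ and a suitable $B$.*

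By part (a), $\alpha=\kappa s/d$ is the best exponent available from smoothness alone.

**Theorem 3.3.1. (Smoothness threshold).** *Let Assumption 2.1 hold, and consider the tunings satisfying (2) with $\alpha=\kappa s/d$. The statistic $S_p$ separates on $\mathcal C^s_B$ for some such tuning if and only if*

$$s>\frac{d\beta}{\kappa}.$$

*In that case, the supremum of the decay exponent $\tau-b\beta$ over these tunings is*

$$\frac{s-d\beta/\kappa}{2s+d}.$$

**Corollary 3.3.1. (Three hidden layers).** *In Theorem 3.3.1, let $d\ge4$ and $s=\lfloor d/2\rfloor+2$. Among $L\ge2$ and $0<p\le2$, separation is possible exactly when*

$$L=3\qquad\text{and}\qquad p<\frac{2d}{5d-4s}.$$

The minimax exponent for estimating a first derivative is $(s-1)/(2s+d)$ (Stone, 1982). Differentiation ordinarily costs one order of smoothness. For the worst approximate network fit, it costs $d\beta/\kappa$ orders.

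## 4 Implications for architectures used in asset pricing

FFL fit networks with one to five hidden layers. For two to five layers, Table 1 lists the smoothness that Theorem 3.3.1 requires.

**Table 1: The value that $s$ must exceed.**

| Power in the statistic | $L=2$ | $L=3$ | $L=4$ | $L=5$ |
|---|---|---|---|---|
| $p=2$ | $d$ | $d$ | $3d/2$ | $2d$ |
| $p=1$ | $d$ | $3d/4$ | $d$ | $5d/4$ |
| $p\le2/3$ | $d$ | $d/2$ | $d$ | $d$ |

Their smaller set of predictors has $d=86$, for which $s=45$. Corollary 3.3.1 then requires $L=3$ and $p<0.688$. Even for $p\le2/3$, the best decay exponent is $1/88$, against a minimax exponent of $1/4$. These numbers only illustrate the theory, since equity panels do not satisfy our sampling assumptions.

There are two ways to do better. The first is to assume more structure. If the target is a tree of $C^s$ functions as in Proposition 3.3.1(b), then $S_2$ separates for a suitable tuning whenever $s>2D$ (Appendix E). For a balanced tree with $d=86$, this condition holds with $D=7$ and eight hidden layers.

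The second is to avoid exact differentiation. Apply to $g$ a one-sided difference formula with step $h$, directed into the cube and exact on polynomials of degree below $s$. By Taylor's theorem, its $L^2$ error for $\partial_jf_\star$ is $O(\|g-f_\star\|_2/h+h^{s-1})$. Taking $h=\delta_n^{1/s}$ gives $O(\delta_n^{1-1/s})$ at every depth considered here.

## 5 Conclusion

For bounded-weight tanh networks of fixed depth $L\ge2$, formula (1) gives the exact polynomial cost of passing from a function to its derivative. Depth increases this cost, and a smaller power in the statistic can reduce it. Together with the approximation rate, it determines when a gradient test works uniformly over approximate least squares fits.

We have not determined the derivative error of the exact minimizer, for which we give only an upper bound. Sharp results for tolerances below the range (2) would require information about the training loss beyond the $L^2$ error bound.

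## References

Chen, X. and Shen, X. (1998). Sieve extremum estimates for weakly dependent data. *Econometrica* 66: 289–314.

De Ryck, T., Lanthaler, S. and Mishra, S. (2021). On the approximation of functions by tanh neural networks. *Neural Networks* 143: 732–750.

DeVore, R. A. and Lorentz, G. G. (1993). *Constructive Approximation*. Springer.

Dick, J., Feischl, M. and Zehetgruber, F. (2026). High probability derivative bounds for random tanh neural networks on a hypercube. arXiv:2608.26526.

Fallahgoul, H., Franstianto, V. and Lin, X. (2023). Asset pricing with neural networks: Significance tests. Draft of August 29, 2023.

Farrell, M. H., Liang, T. and Misra, S. (2021). Deep neural networks for estimation and inference. *Econometrica* 89: 181–213.

Gribonval, R., Kutyniok, G., Nielsen, M. and Voigtlaender, F. (2022). Approximation spaces of deep neural networks. *Constructive Approximation* 55: 259–367.

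Grohs, P. and Trödler, M. (2026). Limitations of learning tanh neural networks with finite precision. arXiv:2606.11104.

Horel, E. and Giesecke, K. (2020). Significance tests for neural networks. *Journal of Machine Learning Research* 21: 1–29.

Kolmogorov, A. N. and Tikhomirov, V. M. (1959). ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Matematicheskikh Nauk* 14(2): 3–86.

Langer, S. (2021). Approximating smooth functions by deep neural networks with sigmoid activation function. *Journal of Multivariate Analysis* 182: 104696.

Liu, Y., Wang, Z., Wu, L. and Zhang, S. (2026). Smoothness adaptivity in constant-depth neural networks: Optimal rates via smooth activations. arXiv:2602.19691.

Mhaskar, H. N. (1996). Neural networks for optimal approximation of smooth and analytic functions. *Neural Computation* 8: 164–177.

Montúfar, G., Pascanu, R., Cho, K. and Bengio, Y. (2014). On the number of linear regions of deep neural networks. *Advances in Neural Information Processing Systems* 27.

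Nakhleh, J. and Nowak, R. D. (2026). Deep neural variation spaces: A unifying perspective on depth and complexity. arXiv:2607.05546.

Petrushev, P. P. (1988). Direct and converse theorems for spline and rational approximation and Besov spaces. In *Function Spaces and Applications*, Lecture Notes in Mathematics 1302. Springer.

Petrushev, P. P. (1998). Approximation by ridge functions and neural networks. *SIAM Journal on Mathematical Analysis* 30: 155–189.

Poggio, T., Mhaskar, H., Rosasco, L., Miranda, B. and Liao, Q. (2017). Why and when can deep-but not shallow-networks avoid the curse of dimensionality: A review. *International Journal of Automation and Computing* 14: 503–519.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Annals of Statistics* 10: 1040–1053.

Telgarsky, M. (2016). Benefits of depth in neural networks. *Conference on Learning Theory*: 1517–1539.

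Wu, D. and Li, X. (2024). Sparse deep neural networks for nonparametric estimation in high-dimensional sparse regression. arXiv:2406.18137.

# Appendix

Constants $c,C>0$ may change between occurrences and depend only on fixed parameters. We write $u\lesssim v$ for $u\le C(\log H)^Cv$. The integers $H$, $K$ and $n$ are sufficiently large, and $\operatorname{osc}_Iu=\sup_Iu-\inf_Iu$. The classical facts (F1)–(F6) are stated in Appendix F.

The chain rule gives the crude bound

$$\|\partial_j^2g\|_\infty\le CH^{2L+1}\qquad(g\in\mathcal F_{L,H}).\tag{3}$$

## A Proof of Theorem 3.1.1

Fix all coordinates except $x_j$, and regard each node as a function on $[-1,1]$. All bounds will be uniform in the fixed coordinates.

### A.1 Step I: An adaptive partition

**Lemma A.1.** *For every $A>0$, there are nested interval partitions $\mathcal P_1=\{[-1,1]\},\mathcal P_2,\dots,\mathcal P_L$ and numbers $m_I\in[1,5H]$ with the following properties.*

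*(a) Each $I\in\mathcal P_l$, $l<L$, is split into $N_I$ equal children, and*

$$N_I\lesssim m_I,\qquad\sum_{J\text{ child of }I}m_J\lesssim H.\tag{A.1}$$

*(b) Each $J\in\mathcal P_L$ satisfies $H\le|J|^{-1}\lesssim H^{L-1}$.*

*(c) For each $J\in\mathcal P_L$, there is a polynomial $P_J$ of degree $\lesssim1$ such that $|g-P_J|+|g'-P_J'|\le H^{-A}$ on $J$.*

*Proof.* Let $\epsilon=H^{-A'}$, where $A'\ge1$ will be chosen large. On each $I\in\mathcal P_l$ we construct polynomials $P^I_{l,i}$, $1\le i\le H$, of degree at most $D_l\lesssim1$, with $D_l\geq1$, such that

$$|P^I_{l,i}|\le2,\qquad|z_{l,i}-P^I_{l,i}|\le(2MH)^{l-1}\epsilon,\qquad\sum_i\operatorname{osc}_IP^I_{l,i}\le m_I.$$

The inputs to the first layer are affine and have oscillation at most $2M$. Hence (F2) supplies the polynomials for $l=1$. Set $m_{[-1,1]}=5H$.

Suppose that the construction has reached $I\in\mathcal P_l$. Put

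$$u_i=\gamma_{l+1,i,0}+\sum_k\gamma_{l+1,i,k}P^I_{l,k}.$$

Then $\operatorname{osc}_Iu_i\le Mm_I$. Split $I$ into $N_I=\lceil D_l^2m_I\rceil$ equal intervals. By (F1), each $u_i$ has oscillation at most $M$ on each child $J$.

By (F2), there is a polynomial $P^J_{l+1,i}$ within $\epsilon$ of $\tanh u_i$ on $J$, of degree at most $CD_l\log(1/\epsilon)$. Since tanh is 1-Lipschitz, its distance from $z_{l+1,i}$ is at most

$$MH(2MH)^{l-1}\epsilon+\epsilon\le(2MH)^l\epsilon.$$

Define $m_J=1+\sum_i\operatorname{osc}_JP^J_{l+1,i}$, which lies in $[1,5H]$.

The polynomial $u_i$ has at most $D_l$ monotone pieces on $I$. Consequently $\tanh u_i$ has total variation at most $2D_l$ there, however large the oscillation of $u_i$ may be. It follows that

$$\sum_{J\text{ child of }I}m_J\le N_I(1+2H\epsilon)+2D_lH\lesssim H.$$

This proves (a). The first split has at least $5H$ parts, and each of the $L-1$ splits has $\lesssim H$ parts. This proves (b).

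Applying the output layer gives polynomials with $|g-P_J|\le e:=(2MH)^L\epsilon$ and $|P_J|\le CH$ on $J$. By (3), (F1) and (b), we have $|(g-P_J)''|\lesssim H^{2L+1}$. For large $A'$, (F3) applies with $\ell=\sqrt e$ and gives $|g'-P_J'|\lesssim H^{2L+1}\sqrt e$. Taking $A'$ sufficiently large proves (c). □

### A.2 Step II: The lengths of the intervals

**Lemma A.2.** *Let $r=1/\theta\in(0,\infty]$. Then*

$$\big\|(|J|^{\theta-1})_{J\in\mathcal P_L}\big\|_{\ell^r}\lesssim H^{\beta_L(\theta)}.$$

*Proof.* The case $r=\infty$ is Lemma A.1(b). For finite $r$, the $r$th power of the left side is $\sum_J|J|^{1-r}$.

Suppose first that $r\ge1$. For $I\in\mathcal P_{L-k}$, define

$$\Phi_k(I)=\sum_{J\in\mathcal P_L,\ J\subset I}(|I|/|J|)^{r-1}.$$

Because children have equal lengths,

$$\Phi_1(I)=N_I^r,\qquad\Phi_{k+1}(I)=N_I^{r-1}\sum_{J\text{ child of }I}\Phi_k(J).$$

For every $e\ge0$, (A.1) implies

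$$\sum_{J\text{ child of }I}m_J^e\lesssim m_I^{(1-e)_+}H^e.$$

For $e\ge1$, this follows from $\sum m_J^e\le(\sum m_J)^e$. For $e\le1$, it follows from $\sum m_J^e\le N_I^{1-e}(\sum m_J)^e$.

Induction now gives

$$\Phi_k(I)\lesssim m_I^{e_k}H^{e_1+\dots+e_{k-1}},\qquad e_1=r,\quad e_{k+1}=r-1+(1-e_k)_+.$$

At the root, this yields

$$\sum_{J\in\mathcal P_L}|J|^{1-r}\lesssim H^{e_1+\dots+e_{L-1}}.$$

For $r\ge2$, the sequence $(e_k)$ is $r,r-1,r-1,\dots$. For $1\le r\le2$, it is $r,r-1,1,r-1,1,\dots$. In both cases, the sum of its first $L-1$ terms is $r\beta_L(1/r)$.

In particular, $r=1$ gives $\#\mathcal P_L\lesssim H^{\lfloor L/2\rfloor}$. For $r<1$, concavity gives $\sum_J|J|^{1-r}\le2^{1-r}(\#\mathcal P_L)^r$, which completes the proof. □

### A.3 Step III: Summation

Apply Lemma A.1 with $A=s+L$. On $J\in\mathcal P_L$, let $T_J$ be the Taylor polynomial of $f$ of degree $s-1$ at an endpoint. Then

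$$|f-T_J|\le B|J|^s,\qquad|f'-T_J'|\le B|J|^{s-1}.$$

Apply the second inequality in (F1) to $P_J-T_J$. With Lemma A.1(b) and (c), this gives

$$\begin{aligned}\|(g-f)'\|_{L^\infty(J)}&\lesssim|J|^{-1-1/q}\|g-f\|_{L^q(J)}+H^{-A}|J|^{-1}+|J|^{s-1}\\&\lesssim|J|^{-1-1/q}\|g-f\|_{L^q(J)}+H^{1-s}.\end{aligned}$$

Multiply by $|J|^{1/p}$ and take the $\ell^p$ quasi-norm over $J$. Since $1/p=1/r+1/q$, Hölder's inequality and Lemma A.2 give

$$\|(g-f)'\|_{L^p(-1,1)}\lesssim H^{\beta_L(\theta)}\|g-f\|_{L^q(-1,1)}+H^{1-s}.$$

Finally, take the $L^p$ quasi-norm over the other coordinates. On a bounded cube it is at most a constant times the $L^q$ norm, because $p\le q$. □

## B Proof of Theorem 3.1.2

### B.1 Two building blocks

Consider a tanh network whose first-layer parameters lie in $[-1,1]$ and whose other parameters are unrestricted. For a hidden layer, let $o_i$ be the largest absolute outgoing weight of its $i$th node. Let $o_*$ be the largest absolute bias in the following layer, which may be the output layer. Define the *load* of the hidden layer as

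$$1+2o_*+\sum_i(1+o_i).$$

**Lemma B.1.** *If there are $L$ hidden layers and each has load at most $H$, the function belongs to $\mathcal F_{L,H}$ and has a representation with zero output bias.*

*Proof.* Replace node $i$ by $\max(1,\lceil o_i\rceil)$ copies, and divide each outgoing weight equally among them. Supply the biases of the following layer through $\lceil2o_*\rceil$ copies of the constant node $\tanh1>1/2$. All resulting parameters lie in $[-1,1]$. □

**Lemma B.2.** *Fix $R\ge1$, $\eta\in(0,1)$ and $A>0$, and put $h=K^{-\eta}$. For $|\omega|\le RK$, there are complex coefficients such that*

$$\sup_{|t|\le R}\Big|e^{i\omega t}-c_*-\sum_{|l|\le2RK/h}c_l\tanh(Kt-lh)\Big|\le K^{-A},$$

*with $|c_l|\le Ch$ and $|c_*|+\sum_l|c_l|\le C(1+|\omega|)$. The constant $C$ depends only on $R$.*

*Proof.* Put $\nu=\omega/K$ and

$$\mu(\nu)=\int_{\mathbb R}\operatorname{sech}^2(u)e^{i\nu u}\,du=\frac{\pi\nu}{\sinh(\pi\nu/2)},\qquad\mu(0)=2.$$

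This function is bounded away from zero on $[-R,R]$. Poisson summation gives, uniformly in $v$,

$$h\sum_{l\in\mathbb Z}e^{i\nu lh}\operatorname{sech}^2(v-lh)=\sum_{m\in\mathbb Z}\mu(\nu+2\pi m/h)e^{i(\nu+2\pi m/h)v}=\mu(\nu)e^{i\nu v}+O(e^{-1/h}).$$

For $|v|\le RK$, the terms with $|lh|>2RK$ contribute $O(e^{-2RK})$. Discard them, multiply by $i\nu/\mu(\nu)$, and integrate from $0$ to $Kt$. This proves the approximation with

$$c_l=\frac{i\nu h\,e^{i\nu lh}}{\mu(\nu)},\qquad c_*=1+\sum_lc_l\tanh(lh).$$

The coefficient bounds follow from $|c_l|\le Ch|\omega|/K$. □

### B.2 Stretching and folding

**Lemma B.3.** *Let $a,k\ge0$ be integers with $a+2k\le L-2$, and let $\eta\in(0,1)$. There is a network $w(x_j)$ with $L$ hidden layers, width at most $CK^{1+\eta}$, parameters in $[-1,1]$ and zero output bias, such that:*

*(a) $\|w\|_\infty\le2$, and $\|w\|_q\le CK^{-a/q}\log K$ for $q\ge1$;*

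*(b) $|w'|\ge cK^{1+a+k}$ on a set $E\subset[-1,1]$ of length at least $cK^{-a}$.*

*Proof.* Let $\sigma$ be the $(L-1-a-2k)$-fold iterate of tanh, which contains at least one iteration. Define

$$S(z)=\tanh(Kz),\qquad W(z)=\sin(\pi Kz),\qquad F=\tanh\circ W,$$

and set

$$\phi=S^{\circ a}\circ\sigma,\qquad w^\circ=W\circ F^{\circ k}\circ\phi.$$

*Realization.* Replace each sine by the imaginary part of the sum in Lemma B.2, with $R=\pi$. Each stretch $S$ takes one hidden layer, each fold $F$ takes two, and the final $W$ takes one. There are $L$ hidden layers in all, each of load at most $CK^{1+\eta}$. Lemma B.1 gives a network $w$ of the required form.

The maps $S$, $W$ and $F$ are $\pi K$-Lipschitz, so $\|w-w^\circ\|_\infty\le CK^{L-A}$. The second derivatives of $w$ and $w^\circ$ are bounded by a power of $K$ that does not depend on $A$. For large $A$, (F3) therefore gives

$$\|w-w^\circ\|_\infty+\|w'-(w^\circ)'\|_\infty\le K^{-L}.\tag{B.1}$$

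*Localization.* Only $a\ge1$ requires an argument. Use $\tanh u\ge\frac12\min(u,1)$ for $u\ge0$. If $|x_j|\ge C_0K^{-a}\log K$, the argument of the last tanh in $\phi$ has absolute value at least $2^{-L}C_0\log K$. Thus $\phi(x_j)$ is within any prescribed negative power of $K$ of $\{-1,1\}$, provided that $C_0$ is large.

Since $K$ is an integer, both $F$ and $W$ vanish at $-1$, $0$ and $1$. Their Lipschitz bounds imply $|w^\circ(x_j)|\le K^{-L}$ in this region for large $C_0$. Together with (B.1), this proves (a).

*Slope.* On $I_0=[-K^{-a},K^{-a}]$, every tanh argument in $\phi$ lies in $[-1,1]$. Hence $cK^a\le\phi'\le K^a$ there. The image $\phi(I_0)$ contains an interval $[-c_0,c_0]$ with fixed $0<c_0\le1/2$.

Let $G=\{z:\operatorname{dist}(Kz,\mathbb Z)\le1/4\}$. On $G$, both $|F'|$ and $|W'|$ lie between $cK$ and $\pi K$. The map $F$ sends each component of $G$ bijectively onto an interval containing $[-1/2,1/2]$. At least $c_0K$ components lie inside $[-c_0,c_0]$.

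Put $E_0=G\cap[-c_0,c_0]$ and $E_{i+1}=E_0\cap F^{-1}(E_i)$. A change of variables on each component gives $|E_{i+1}|\ge(c_0/\pi)|E_i|$. Thus $|E_k|\ge c$, and $E=I_0\cap\phi^{-1}(E_k)$ has length at least $cK^{-a}$. The chain rule and (B.1) give (b). □

### B.3 Choice of the mixture

Lemma B.3 yields

$$\|\partial_jw\|_p\ge\frac{c}{\log K}K^{1+k+a(1-\theta)}\big(\|w\|_q+K^{-L}\big).$$

Choose

$$(a,k)=\begin{cases}(L-2,\ 0),&\theta\le\frac12,\\(L\bmod2,\ \lfloor L/2\rfloor-1),&\frac12<\theta\le1,\\(0,\ \lfloor L/2\rfloor-1),&\theta>1.\end{cases}\tag{B.2}$$

In each case, $1+k+a(1-\theta)=\beta_L(\theta)$. Take $K=\lfloor H^{1-\eta}\rfloor$, so that $CK^{1+\eta}\le H$. Since $\eta$ can be arbitrarily small, Theorem 3.1.2 follows. □

## C Proof of Theorem 3.2.1

### C.1 Entropy

**Lemma C.1.** *For every $A>0$, any subset of $\mathcal F_{L,H}$ has an $H^{-A}$-net, consisting of its own elements, for the norm $\|g\|_\infty+\|\partial_jg\|_\infty$, with log-cardinality $\lesssim H^\kappa$.*

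*Proof.* By (3) and (F3), it suffices to find uniform nets at every polynomial precision. Centers can be moved into the subset by doubling the radius.

For $L\ge3$, there are $O(H^2)$ bounded parameters. The output is Lipschitz in them with a constant polynomial in $H$. Rounding the parameters proves the claim.

For $L=2$, (F2) approximates all first-layer nodes, at any polynomial precision, by polynomials in $\boldsymbol x$ of degree $O(\log H)$. Every second-layer input is therefore close to a ball of radius $CH$ in one normed space of dimension $O((\log H)^d)$. At polynomial precision, this ball has log-covering number $\lesssim1$. Choose one center for each of the $H$ inputs, and round the output parameters. □

### C.2 Localization of the approximate fits

Since $n\le H^{1/b}$, Lemma C.1 gives a $1/n$-net $\mathcal N$ of $\mathcal G_H$. By (2),

$$v_n:=\frac{\log\#\mathcal N+\log n}{n}\lesssim\frac{H^\kappa}{n},\qquad v_n=o(\delta_n^2).$$

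Theorem 3.1.1 with $p=q=\infty$ gives $\|\partial_j(g-f_\star)\|_\infty\lesssim H^{L-1}$ on $\mathcal G_H$. For each $g\in\mathcal N$, apply (F4) to the two variables

$$Z=(g-f_\star)^2(\boldsymbol X)-2\varepsilon(g-f_\star)(\boldsymbol X),\qquad Z=|\partial_j(g-f_\star)(\boldsymbol X)|^p.$$

For the first, $V$ can be a constant. For the second, $V\lesssim H^{(L-1)p}$.

Take a union bound and pass from the net to the class. With probability at least $1-4/n$, every $g\in\mathcal G_H$ satisfies

$$\Big|R_n(g)-R_n(f_\star)-\|g-f_\star\|_{L^2(P)}^2\Big|\le\tfrac12\|g-f_\star\|_{L^2(P)}^2+Cv_n\tag{C.1}$$

and

$$\|\partial_j(g-f_\star)\|_{p,n}\lesssim\|\partial_j(g-f_\star)\|_p+H^{L-1}\delta_n^{2/p}+n^{-1}.\tag{C.2}$$

By Assumption 3.1 and (2), there is $g_0\in\mathcal F_{L,\lfloor H/2\rfloor}$ with $\|g_0-f_\star\|_\infty=o(\delta_n)$. It belongs to $\mathcal G_H$. Inequality (C.1) then gives $|\min_{\mathcal G_H}R_n-R_n(f_\star)|=o(\delta_n^2)$. A second application gives

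$$\{g\in\mathcal G_H:\|g-f_\star\|_{L^2(P)}\le\delta_n/2\}\subset\mathcal A_n\subset\{g:\|g-f_\star\|_{L^2(P)}\le2\delta_n\}.\tag{C.3}$$

### C.3 Upper bound

Suppose that $b\beta<\tau$, and put $\theta=1/p-1/2$. Since $\tau<bs$ and $\beta\ge1$, we have $H^{1-s}\le H^\beta\delta_n$. Theorem 3.1.1, (C.3) and the density bounds give

$$\|\partial_j(g-f_\star)\|_p\lesssim H^\beta\delta_n\qquad(g\in\mathcal A_n).$$

Formula (1) implies $L-1-\beta\le(L-2)\theta$ and $L-2<2\beta$. Therefore

$$H^{L-1}\delta_n^{2/p}\le H^\beta\delta_n\,(H^{L-2}\delta_n^2)^\theta\le(H^\beta\delta_n)^{1+2\theta}\le H^\beta\delta_n.$$

By (C.2), $\Delta_n\lesssim H^\beta\delta_n$.

### C.4 Lower bound

Choose $(a,k)$ by (B.2). Fix $0<b'<b$ with $ab'<2\tau$, and put $K=\lceil n^{b'}\rceil$. For sufficiently small $\eta$, the network $w$ of Lemma B.3 has width at most $\lfloor H/2\rfloor$. Set

$$t=c_1\delta_nK^{a/2}/\log K.$$

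Then $t\to0$. For a small constant $c_1$, we also have $\|tw\|_{L^2(P)}\le\delta_n/4$.

Placing the networks side by side shows that $g_\pm=g_0\pm tw$ belong to $\mathcal G_H$. By (C.3), both belong to $\mathcal A_n$ with probability tending to one.

Since $ab'<2\tau<1$, we have $nK^{-a}\to\infty$. By Chebyshev's inequality and the lower density bound, at least $cnK^{-a}$ observations have their $j$th coordinate in $E$, with probability tending to one. On that event,

$$\|t\,\partial_jw\|_{p,n}\ge ctK^{1+a+k-a/p}\ge c\,\delta_nK^\beta/\log K.$$

Now $2tw=(g_+-f_\star)-(g_--f_\star)$. The quasi-triangle inequality yields

$$\Delta_n\ge c\,n^{b'\beta-\tau}/\log n.$$

Recall that $a\le L-2<2\beta$. If $b\beta<\tau$, every $b'<b$ is allowed, and the lower bound matches Section C.3. If $b\beta>\tau$, a value of $b'$ slightly above $\tau/\beta$ is allowed, and it proves (ii). □

## D Proof of Proposition 3.3.1

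The lower bound in (a) follows from entropy. If $\mathcal F_{L,H}$ approximates all of $\mathcal C^s_B$ within $\epsilon=H^{-A}$, then Lemma C.1 and (F5) give $\epsilon^{-d/s}\lesssim H^\kappa$. This is impossible for large $H$ when $A>\kappa s/d$.

For the upper bound, use the first $L-\kappa\ge1$ layers to apply tanh repeatedly to each coordinate. Call the result $\boldsymbol y$. This is a fixed smooth change of variables, so (F6) gives a real trigonometric polynomial

$$T(\boldsymbol y)=\sum_{\xi\in\mathbb Z^d,\ |\xi|_\infty\le K}t_\xi e^{i\xi\cdot\boldsymbol y}$$

within $CK^{-s}$ of $f$, with bounded $C^1$ norm. Parseval's identity and the Cauchy–Schwarz inequality give

$$\sum_\xi|t_\xi|(1+|\xi|)\le CK^{d/2}.\tag{D.1}$$

Fix a small $\eta>0$. We use the following interpolation fact. For $|\omega|\le3K$, $v\in\mathbb R^m$ and $y\in[-1,1]^m$, tensor Lagrange interpolation in $v$ with $N$ nodes per coordinate gives

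$$e^{i\omega v\cdot y}=\sum_{v'}\lambda_{v'}e^{i\omega v'\cdot y}+O(K^{-\eta N}).\tag{D.2}$$

Here $v'$ ranges over points of $K^{-1-\eta}\mathbb Z^m$ with $|v'-v|_\infty\le NK^{-1-\eta}$. The coefficients do not depend on $y$ and satisfy $\sum|\lambda_{v'}|\le C$.

All coefficient sums below are bounded by fixed powers of $K$. We can therefore choose $N$, and $A$ in Lemma B.2, so that the accumulated errors are $O(K^{-s})$.

### D.1 The case $\kappa=1$

Write each nonzero $\xi$ as $\omega v$, where $\omega$ is a coordinate of largest absolute value. One coordinate of $v$ equals one. Apply (D.2) to the others. This leaves at most $CK^{(d-1)(1+\eta)}$ directions.

Apply Lemma B.2 in each direction, with $R=2d$, and take real parts. The nodes in that lemma do not depend on $\omega$. We obtain one layer of at most $CK^{d(1+\eta)}$ nodes, with incoming weights and biases bounded by $CK$. By (D.1), the absolute output weights and bias sum to at most $CK^{d/2}$.

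Lemma B.1 gives error $CK^{-s}$ at width $CK^{d(1+\eta)}$.

### D.2 The case $\kappa=2$

Let $\xi^\circ=(2K,2K,0,\dots,0)$. Write $\xi+\xi^\circ=(\omega,\omega',\xi')$, where $\omega,\omega'$ are integers in $[K,3K]$. Choose $u\in K^{-1/2}\mathbb Z^{d-2}$ nearest to $\xi'/\omega$, and put $v=(\xi'-\omega u)/\omega'$. Then

$$\xi=-\xi^\circ+\omega(1,0,u)+\omega'(0,1,v),\qquad|u|_\infty\le2,\quad|v|_\infty\le2K^{-1/2}.$$

For $d=2$, the vectors $u$ and $v$ are absent.

Apply (D.2) to $v$ and group the terms by $(\omega,u)$. Up to $O(K^{-s})$,

$$T(\boldsymbol y)=\sum_{\omega,u}\lambda_{\omega,u}\;e^{-i\xi^\circ\cdot\boldsymbol y}\;e^{i\omega(1,0,u)\cdot\boldsymbol y}\;Q_{\omega,u}(\boldsymbol y).$$

There are at most $CK^{d/2}$ terms. We normalize them so that $\lambda_{\omega,u}\ge0$ and each $Q_{\omega,u}$ is a combination of the functions $e^{i\omega'(0,1,v')\cdot\boldsymbol y}$ whose absolute coefficients sum to at most one. By (D.1), we can arrange $\sum\lambda_{\omega,u}\le CK^{d/2}$.

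Altogether, at most $CK^{(d-2)(1/2+\eta)}$ directions occur. By Lemma B.2, all three factors in every term are approximated by affine functions of one common layer. That layer has at most $CK^{d/2+d\eta}$ nodes. The affine functions have weights bounded by $C$ and biases bounded by $CK$.

The real part of a triple product is a homogeneous cubic in six bounded real variables. By polarization, it is a fixed linear combination of cubes of linear forms. To form a cube, solve the Vandermonde system for constants $a_1,\dots,a_N$, $N\ge2$, such that

$$\sum_{m=1}^Na_m\tanh(mt)=t^3+O(|t|^{2N+1}).$$

With $h=K^{-\eta}$, uniformly for bounded $t$,

$$t^3=h^{-3}\sum_{m=1}^Na_m\tanh(mht)+O(h^{2N-2}).$$

The last hidden layer thus has at most $CK^{d/2}$ nodes, and its absolute output weights sum to at most $CK^{d/2+3\eta}$. Lemma B.1 gives error $CK^{-s}$ at width $CK^{d/2+(d+3)\eta}$.

Since $\eta$ is arbitrary in both cases, part (a) follows.

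### D.3 Binary trees

We follow the composition argument of Poggio et al. (2017), keeping track of the weights. The first layer applies tanh to each coordinate. Absorb its inverse into the bottom constituents, on the range of that layer.

Approximate each constituent by the single-layer construction of Section D.1 with $d=2$, after a fixed rescaling. For constituents above the bottom level, do so on a square containing a neighborhood of the range of their arguments. The constituents are Lipschitz on these squares, so the composition has error $CK^{-s}$.

Each approximation has at most $CK^{2+2\eta}$ nodes. Its incoming parameters are bounded by $CK$, and its absolute output parameters sum to at most $CK$. After consecutive affine maps are merged, every layer has load at most $CK^{2+2\eta}$. There are $D+1$ hidden layers, so Lemma B.1 proves (b). □

## E Proof of Theorem 3.3.1 and Corollary 3.3.1

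Suppose first that $\beta<\alpha$. The function

$$b\mapsto\min\{\alpha b,(1-\kappa b)/2\}-b\beta$$

is maximized at $b=1/(2\alpha+\kappa)$, with value $(\alpha-\beta)/(2\alpha+\kappa)>0$. For $\alpha=\kappa s/d$, this is the stated exponent.

Choose a tuning satisfying (2) with $b\beta<\tau$, and set $c_n=n^{-(\tau-b\beta)/2}$. Theorem 3.2.1 gives $\Delta_n=o_P(c_n)$, which handles the null. Under a fixed alternative, the law of large numbers gives

$$S_p(f_\star)\to\|\partial_jf_\star\|_{L^p(P)}>0.$$

By the quasi-triangle inequality, $\inf_{\mathcal A_n}S_p\ge cS_p(f_\star)-\Delta_n$. Hence $S_p$ separates. The same argument, with $\alpha=s/2$ and $\beta=D$, proves the claim about trees in Section 4.

Suppose next that $\beta\ge\alpha$. Every tuning satisfying (2) has $b\beta>\tau$. By Theorem 3.2.1(ii), separation at $f_\star=0$ forces $c_n\to\infty$ in probability. The law of $c_n$ does not depend on the target.

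Now take $f_\star(\boldsymbol x)=t\tanh^{\circ L}(x_j)$, with a fixed $t\in(0,1]$ small enough that $f_\star\in\mathcal C^s_B$. This alternative is itself a network. By (C.3), it belongs to $\mathcal A_n$ with probability tending to one. Since $S_p(f_\star)\le B$, separation fails. This proves Theorem 3.3.1.

In the corollary, $d/2<s\le d$. For $L=2$, the threshold $d\beta/\kappa$ equals $d$. For $L\ge4$, it is at least $d$. For $L=3$, we have $\kappa=2$ and $\beta=\max\{1,\,5/2-1/p\}$. The condition $\beta<2s/d$ is then equivalent to $p<2d/(5d-4s)$. □

## F Additional theorems

For the polynomial and trigonometric approximation facts, see DeVore and Lorentz (1993).

**(F1) Markov and Nikolskii inequalities.** If $Q$ is a real polynomial of degree at most $D$ on an interval $J$, with $D\ge1$ and $q\ge1$, then

$$\|Q'\|_{L^\infty(J)}\le\frac{D^2\operatorname{osc}_JQ}{|J|},\qquad\|Q'\|_{L^\infty(J)}\le CD^4|J|^{-1-1/q}\|Q\|_{L^q(J)}.$$

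**(F2) Approximation of analytic functions.** On any interval of length at most $R$, tanh is within $\epsilon\le1/2$ of a polynomial of degree at most $C_R\log(1/\epsilon)$. This is Bernstein's theorem, since tanh is holomorphic and bounded on $|\operatorname{Im}z|\le\pi/4$.

**(F3) Interpolation of derivatives.** For $u\in C^2(J)$ and $0<\ell\le|J|/2$, Taylor's formula gives

$$\|u'\|_\infty\le2\|u\|_\infty/\ell+\ell\|u''\|_\infty.$$

**(F4) Bernstein's probability inequality.** Let $Z_1,\dots,Z_n$ be independent copies of $Z$, where $|Z|\le V$ and $\mathbb EZ^2\le V\mathbb EZ$. With probability at least $1-2e^{-t}$,

$$\Big|\frac1n\sum_iZ_i-\mathbb EZ\Big|\le\frac12\mathbb EZ+\frac{3Vt}{n}.$$

**(F5) Kolmogorov and Tikhomirov (1959).** For small $\epsilon$, the logarithm of the uniform $\epsilon$-covering number of $\mathcal C^s_B$ is at least $c\epsilon^{-d/s}$.

**(F6) Trigonometric approximation.** A function with bounded $C^s$ norm on a fixed cube contained in $[-1,1]^d$ has a $2\pi$-periodic extension with bounded $C^s$ norm. Its tensor de la Vallée Poussin means provide approximants of coordinate degree at most $K$, with uniform error at most $CK^{-s}$ and $C^1$ norm at most $C$.
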